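# A Bi-Lipschitz Embedding for Every Finite Orthogonal Group from Templates with Small Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G\le \mathrm O(d)$ be a finite group, and let $q$ be the largest multiplicative order of an eigenvalue of an element of $G$. (For rational matrices, $q\le 2d^2$.) We construct a bi-Lipschitz embedding of $\mathbb R^d/G$ into $\mathbb R^{3d}$ whose distortion is polynomial in $dq$, regardless of the order of $G$. Once its templates are stored, the map is evaluated with polynomially many real arithmetic operations and calls to string canonization. It therefore takes time quasipolynomial in $dq$ for every $G$, and polynomial in $dq$ for solvable $G$. If exact diagonalization is allowed, the templates can be found from generators of $G$ in randomized quasipolynomial time. The construction rests on a structure theorem, proved using the classification of finite simple groups: every finite linear group has a polynomial-size invariant system of *quadratic* templates. The corresponding statement for linear templates is false.

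## 1 Introduction and Background

### 1.1 Motivation

When data is known only up to a finite group of symmetries, we would like Euclidean coordinates for its orbits that respect distances and are quick to compute. The difficulty is that the group may be far too large to list. For example:

> **Point Clouds and Graphs**: Relabelling $n$ points or vertices gives a group of order $n!$, which acts by permuting coordinates.
>
> **Signals and Quantum States**: On $\mathbb R^{2^n}$, the Hadamard transform and the quadratic sign changes generate a finite group, a subgroup of the Clifford group. It does not permute any spanning set of polynomial size (Proposition 2.1).

Barrett, Kiem, and Wadas [8] ask how to construct a bi-Lipschitz embedding for a given finite orthogonal group. They solve the problem for point clouds and propose extending their construction to arbitrary finite groups. Their map is efficient because each of its templates has only $n$ translates, although the group has $n!$ elements. We show that a version of this phenomenon occurs for every finite group, and that it leads to an embedding.

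Section 2 reviews earlier constructions and their limits. In Section 3 we find templates with small orbits, and in Section 4 we build the embedding from them. Section 5 treats its complexity and discusses its distortion.

### 1.2 Metric Quotient

Throughout, $V=\mathbb R^d$ with $d\ge2$, and $G\le \mathrm O(d)$ is finite. The **orbit space** $V/G$ carries the metric
$$d_{V/G}(G\cdot x,G\cdot y)=\min_{g\in G}\|x-gy\|.$$
A $G$-invariant map $f$ on $V$ induces a map $f^\downarrow$ on $V/G$. We call $f^\downarrow$ **bi-Lipschitz**, with **distortion** at most $\beta/\alpha$, if $\alpha>0$ and
$$\alpha\, d_{V/G}(G\cdot x,G\cdot y)\le\|f(x)-f(y)\|\le\beta\, d_{V/G}(G\cdot x,G\cdot y)\quad\text{for all }x,y\in V.$$

The **phase order** $q$ of $G$ is the largest multiplicative order of a complex eigenvalue of an element of $G$. A root of unity of order $q$ has degree $\varphi(q)\ge\sqrt{q/2}$ over $\mathbb Q$. Hence $q\le2(dk)^2$ when the entries of $G$ lie in a number field of degree $k$.

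### 1.3 Efficient Embeddings

We measure **time** in the real-number model, where bit operations and real arithmetic operations, square roots, and comparisons have unit cost. A bound is **quasipolynomial** in $n$ if it has the form $\exp((\log n)^{O(1)})$. Implied constants are absolute unless stated otherwise. We study the following quantitative form of Question 1.1 in [8].

**Question 1.1.** Does every finite $G\le\mathrm O(d)$ admit an embedding of $V/G$ that simultaneously has small dimension, small distortion, and a fast evaluation algorithm?

**Theorem 1.1.** *Let $G\le\mathrm O(d)$ be finite with phase order $q$. There is a $G$-invariant map $\Phi:\mathbb R^d\to\mathbb R^{3d}$, described by $(dq)^{O(1)}$ stored numbers, with the following properties.*

1. *The map $\Phi^\downarrow$ is bi-Lipschitz with distortion $(dq)^{O(1)}$.*
2. *It can be evaluated in time $(dq)^{O(1)}$ with an oracle for string canonization. Without the oracle, the time is quasipolynomial in $dq$, and it is polynomial in $dq$ when $G$ is solvable.*
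3. *Given $q$ and $(dq)^{O(1)}$ generators of $G$, the stored numbers can be found with probability at least $1/2$ in time quasipolynomial in $dq$. Here random sampling and exact diagonalization of normal matrices are also allowed as operations.*

## 2 Earlier Constructions

### 2.1 Max Filters and Coorbits

A **template** $z\in V$ defines the max filter $x\mapsto\max_{g}\langle x,gz\rangle$. A coorbit embedding may also retain other entries of the sorted list of these inner products.

**Theorem 2.1** (Corollary 13 in [12], Theorem 2.1 in [7])**.** *For finite $G\le \mathrm O(d)$, the max filters of $2d$ generic templates give a bi-Lipschitz embedding of $V/G$.*

Direct evaluation of these maps runs through all of $G$. The distortion bound of Mixon and Qaddura [23] for random templates is also a power of $|G|$. Eriksson-Bique [16] bounds the distortion by a rapidly growing function of $d$ alone, by gluing local embeddings across scales, but does not give a fast algorithm.

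For point clouds, sorting one-dimensional projections gives a polynomial-time embedding [6, 8], and suitable templates give distortion $O(n^2)$ [15]. We know of no earlier construction for arbitrary finite groups with the distortion and evaluation time of Theorem 1.1.

### 2.2 Limits of Linear Templates

The most direct extension of [8] would look for templates with polynomially many translates. These need not exist.

**Proposition 2.1.** *For $d=2^n$ there is a finite $G\le\mathrm O(d)$ with $q\le4d^2$ in which every non-zero vector has at least $d^{(\log_2d)/200}$ translates.*

*Proof.* Index coordinates by $\mathbb F_2^n$. Let $G$ be generated by the Hadamard transform and the diagonal matrices $(-1)^{f}$ with $\deg f\le2$. It normalizes the extraspecial group $E$ generated by translations and affine sign changes. Since $E$ is absolutely irreducible, $G$ is finite. Each element of $G$ has order less than $d^2$ on $E/\{\pm1\}=\mathbb F_2^{2n}$. An element acting trivially there induces an inner automorphism of $E$, and so lies in $E$. Thus $q\le4d^2$.

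By the uncertainty principle, a non-zero vector or its Hadamard transform has support of size at least $2^{n/2}>\sum_{j\le n/10}\binom nj$. By the Sauer–Shelah lemma, this support projects onto all of $\mathbb F_2^k$ on some set of $k>n/10$ coordinates. The quadratic functions of those coordinates give at least $2^{k^2/2}$ distinct translates. □

### 2.3 Canonical Forms

We will use the following algorithm for permutation groups.

**Theorem 2.2** (Babai [2, 3], Babai–Luks [5])**.** *There is a deterministic algorithm which, given generators of $H\le S_n$ and a string $c$ of length $n$, returns generators of the stabilizer of $c$ and an element $h\in H$ such that $hc$ depends only on the given generators and the orbit $H\cdot c$. Its time is quasipolynomial in the input length. For solvable $H$ there is such an algorithm running in polynomial time.*

This task is **string canonization**, and $hc$ is the **canonical form** of $c$. We fix one such algorithm, using the polynomial-time one if $G$ is solvable. Applied directly to real vectors, canonization is discontinuous. As in the weighted frames of Dym, Lawrence, and Siegel [14], we will attach weights that vanish where a choice changes.

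## 3 Templates with Small Orbits

### 3.1 Seeds

A **projective representation** of a finite group $H$ is a homomorphism $H\to\mathrm{PU}(X)$, where $X\neq0$ is a finite-dimensional Hermitian space. Then $H$ acts on subspaces of $X$, and it acts linearly on $\operatorname{End}(X)$ by conjugation. For $W\subseteq X$ we regard $\operatorname{End}(W)$ as a subspace of $\operatorname{End}(X)$, extending operators by zero on $W^\perp$. We give $\operatorname{End}(X)$ the Frobenius inner product.

**Definition 3.1.** A **seed** is a pair $(W,\mathcal L)$, where $W\subseteq X$ is a non-zero subspace and $\mathcal L$ is a finite set of lines spanning $\operatorname{End}(W)$. Its **size** is $|\mathcal L|$ times the number of $H$-translates of the pair. We write $s(H,X)$ for the least size of a seed.

**Lemma 3.1.**

(a) *If $K\le H$ preserves a non-zero subspace $Y\subseteq X$, then $s(H,X)\le[H:K]\,s(K,Y)$.*

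(b) *For projective representations $X,Y$ of $H$, we have $s(H,X\otimes Y)\le s(H,X)\,s(H,Y)$.*

(c) *If $A\le\mathrm{PU}(Y)$ is finite and $H$ acts on $Y^{\otimes t}$ through $A\wr S_t$, then $s(H,Y^{\otimes t})\le s(A,Y)^t$.*

(d) *If $Q\trianglelefteq H$ acts irreducibly on $X$ with abelian image in $\mathrm{PU}(X)$, then $s(H,X)\le(\dim X)^2$.*

*Proof.* For (a), use the same seed. For (b) and (c), take tensor products of seeds. Each translate of such a product is a product of translates.

For (d), the unitary lifts of elements of $Q$ span $\operatorname{End}(X)$ by Burnside's theorem. Each lift is a common eigenvector for conjugation by $Q$. By Schur's lemma, two lifts with the same character are proportional. The lifts therefore lie on exactly $(\dim X)^2$ lines, which $H$ permutes. □

We recall Clifford theory in the form we need. For $Q\trianglelefteq H$, the unitary lifts of $Q$ span a $*$-algebra normalized by $H$. We can write $X=\bigoplus_jU_j\otimes Y_j$ so that this algebra is $\bigoplus_j\operatorname{End}(U_j)\otimes1$. We call the summands the **components** of $Q$. The group $H$ permutes them, and the stabilizer of a component acts on it by a tensor product of projective representations.

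### 3.2 The Almost Simple Case

We use the classification of finite simple groups, their orders, outer automorphism groups, and Schur multipliers [20, Chapter 5], and the following two estimates.

**Theorem 3.1** (Landazuri–Seitz [21])**.** *There is $c>0$ such that every non-trivial complex projective representation of a simple group of Lie type over $\mathbb F_r$ has dimension at least $r^c$.*

**Theorem 3.2** (Larsen–Shalev, Theorem 2.2 in [22])**.** *Let $\nu$ be a partition of $m$ with Frobenius coordinates $a_i=\nu_i-i$ and $b_i=\nu_i'-i$, and let $S^\nu$ be the corresponding irreducible representation of $S_m$. Uniformly in $\nu$ as $m\to\infty$,*
$$\frac{(m-1)!}{\prod_ia_i!\,b_i!}\le(\dim S^\nu)^{1+o(1)}.$$

Fix $m_0\ge 11$ so that this exponent is at most $2$ for $m\ge m_0$.

**Lemma 3.2.** *Let $m\ge m_0$, and let $X$ be a linear representation of $A_m$ of dimension $n\ge1$. There is a Young subgroup $J\le S_m$ of index at most $n^4$ such that $J\cap A_m$ preserves a line in $X$.*

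*Proof.* We may assume $X$ is irreducible and non-trivial. Then $n\ge m-1$, and $X$ is a summand of some $S^\nu$ of dimension at most $2n$.

Build the diagram of $\nu$ by adding its first row, the rest of its first column, the rest of its second row, and so on. By Pieri's rules, $S^\nu$ contains a line on which $J=\prod_i (S_{a_i+1}\times S_{b_i})$ acts by a product of trivial and sign characters. The index of $J$ is at most $m(2n)^2\le n^4$. Some $S_m$-translate of this line has non-zero projection to $X$, and we replace $J$ by the corresponding conjugate. □

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. Let $H\le\mathrm{PU}(X)$ satisfy $T\le H\le\operatorname{Aut}(T)$, where $T$ is a finite non-abelian simple group acting irreducibly, and let $n=\dim X$. Then either $s(H,X)\le n^{C_0}$, or some $K\le H$ has a projective representation $Y$ with $\dim Y<n$ and*
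$$s(H,X)\le(n/\dim Y)^{10}\,s(K,Y).$$

*Proof.* Note that $n\ge2$. We divide the simple groups into three families.

*Groups of bounded rank.* Suppose $T$ is sporadic, alternating of degree less than $m_0$, exceptional of Lie type, or classical with natural module of dimension less than $12$. Then $|H|\le n^{O(1)}$ by Theorem 3.1, so any line $W$ gives a small enough seed.

*Alternating groups.* Suppose $T=A_m$ with $m\ge m_0$, so that $[H:T]\le2$. If $X$ lifts to a linear representation of $A_m$, apply Lemma 3.2.

Otherwise $X$ is a representation of the double cover $2.A_m$ on which the central involution acts as $-1$. Put $k=\lceil m/2\rceil$, and realize this cover as the preimage of $A_m\le\mathrm{SO}(2k)$ in $\mathrm{Spin}(2k)$. Klein four-groups on disjoint quadruples lift to commuting quaternion groups, so $n\ge2^{\lfloor m/4\rfloor}$. Hence the spin module $\Delta$ has dimension $2^k\le n^3$. The $4^k$ monomials $\gamma$ in the Clifford generators form a basis of $\operatorname{End}(\Delta)$, which $A_m$ permutes up to sign.

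Now $\operatorname{Hom}(X,\Delta)$ is a linear representation of $A_m$ of dimension at most $n^4$. By Lemma 3.2 it contains a line $\mathbb CF$ preserved by a subgroup of index at most $n^{16}$. This subgroup preserves $W=(\ker F)^\perp$ and permutes the lines through the non-zero operators $F^*\gamma F$. These operators span $\operatorname{End}(W)$, so $s(H,X)\le2n^{16}\cdot n^6$.

*Classical groups of large rank.* Suppose $T$ has natural module $\mathbb F_r^k$ with $k\ge12$, in characteristic $p$. Odd-dimensional orthogonal groups in characteristic $2$ are treated as symplectic groups. We restrict to a unipotent subgroup, as in [21].

Let $v\neq0$ be a singular vector, and let $P\le T$ be the stabilizer of $\langle v\rangle$. For linear groups we use the zero form, so that all subspaces are totally singular. Since $|\operatorname{Out}(T)|\le r^k$, we have $[H:P]\le r^{2k}$. The transformations that fix $v$ and act trivially on $v^\perp/\langle v\rangle$ give a normal $p$-subgroup $R$ of $P$, of nilpotency class at most $2$. The Schur multiplier of $T$ has order prime to $p$, so $R$ lifts uniquely to the Schur cover. Thus $R$ acts linearly on $X$, and $P$ permutes its isotypic components.

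Choose a maximal totally singular subspace $E\ni v$, of dimension $l+1\ge k/2-1$. The classical group contains $\mathrm{SL}(E)$, acting dually on an opposite subspace when the form is non-zero. The transvections $u\mapsto u+f(u)v$ of $E$, with $f(v)=0$, give a subgroup $R_0\cong\mathbb F_r^l$ of $R$. A copy of $\mathrm{SL}_l(r)$ fixing $v$ normalizes $R_0$ and is transitive on its non-trivial characters.

Choose an irreducible constituent $U$ of $X|_R$ that is non-trivial on $R_0$. Let $U\otimes Y$ be its component, let $K$ be the stabilizer of this component in $P$, and put $e=[P:K]\dim U$. Then $n\ge e\dim Y$. The $P$-conjugates of $U$ together contain every non-trivial character of $R_0$, so
$$e\ge r^l-1\ge r^{k/4}.$$
In particular, $\dim Y<n$ and $[H:P]\le e^8$. The central subgroup $[R,R]$ acts on $U$ by scalars. Parts (a), (b), and (d) of Lemma 3.1 now give
$$s(H,X)\le e^8\,[P:K]\,(\dim U)^2\,s(K,Y)\le e^{10}s(K,Y).\qquad\square$$

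### 3.3 The General Case

The reduction to almost simple groups follows the familiar pattern of [1].

**Theorem 3.3.** *There is an absolute constant $C$ such that $s(H,X)\le(\dim X)^C$ for every projective representation of every finite group.*

*Proof.* Take an integer $C\ge\max(C_0,10)$, and induct on $n=\dim X$. The case $n=1$ is clear. We may assume $H\le\mathrm{PU}(X)$ and, by Lemma 3.1(a), that $X$ is irreducible. Choose a normal subgroup $Q\ne1$ that is abelian or minimal normal.

If $Q$ has $b>1$ components, then $H$ permutes them transitively, and $s(H,X)\le b(n/b)^C$. Otherwise $X=U\otimes Y$ with $\dim U>1$. If also $\dim Y>1$, we use Lemma 3.1(b). So we may assume $Q$ is irreducible. If $Q$ is abelian, we use Lemma 3.1(d).

It remains to treat $Q=T_1\times\cdots\times T_t$, where $H$ permutes the non-abelian simple groups $T_i$ transitively. If $h\in H$ centralizes $T_i$, then its lifts commute with those of $T_i$, because their scalar commutators define a character of a perfect group. Consequently $X=Y_1\otimes\cdots\otimes Y_t$, with the lifts of $T_i$ spanning $\operatorname{End}(Y_i)$.

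Identify the $Y_i$ using elements of $H$ that conjugate $T_1$ to $T_i$. Then $H$ acts through $A\wr S_t$, where $A$ is the image of the normalizer of $T_1$ in $\mathrm{PU}(Y_1)$. If $t>1$, Lemma 3.1(c) applies. If $t=1$, then $T_1$ has trivial centralizer by Schur's lemma, and Lemma 3.3 applies. □

We return to $G\le\mathrm O(d)$ and convert seeds into **quadratic templates**.

**Corollary 3.1.** *There are a $G$-set $I$, non-zero subspaces $W_i\subseteq\mathbb C^d$, and sets $\mathcal B_i\subseteq\operatorname{End}(W_i)$ of operators of norm one, satisfying*
$$gW_i=W_{gi},\qquad g\mathcal B_ig^{-1}=\mathcal B_{gi},\qquad |I|\le d^C,\qquad\sum_i|\mathcal B_i|\le q^2d^{C+2}.$$
*Moreover, writing $x_i$ for the orthogonal projection of $x$ to $W_i$,*
$$\|x\|^2\le\sum_{i\in I}\|x_i\|^2,\qquad\|A\|^2\le\sum_{B\in\mathcal B_i}|\langle A,B\rangle|^2\quad(A\in\operatorname{End}(W_i)).\tag{1}$$

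*Proof.* Split $\mathbb C^d$ orthogonally into irreducible summands $X$, and treat each separately. Take a seed $(W,\mathcal L)$ of size at most $(\dim X)^C$, with stabilizer $K$. Include $G/K$ in $I$ and put $W_{gK}=gW$. The sum of the projections onto these subspaces is a scalar on $X$ by Schur's lemma. It dominates a non-zero projection, so the scalar is at least one. This proves the first inequality.

Next split $\operatorname{End}(W)$ orthogonally into at most $d^2$ irreducible $K$-modules. In each, choose a unit vector $B$ in the projection of some line of $\mathcal L$. The line $\mathbb CB$ has at most $|\mathcal L|$ translates under $K$. Its stabilizer acts on it through a cyclic group generated by a quotient of two eigenvalues of an element of $G$. Hence $|K\cdot B|\le q^2|\mathcal L|$.

Let $\mathcal B_K$ be the union of these orbits, and put $\mathcal B_{gK}=g\mathcal B_Kg^{-1}$. The same use of Schur's lemma proves the second inequality. Summing over $X$ gives the size bounds. □

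## 4 Quotients by Arbitrary Finite Groups

Fix templates as in Corollary 3.1, and set
$$N=4q^2d^{C+2},\qquad L=7N^3,\qquad\kappa=13L,\qquad M=16L^2\kappa^2\sqrt d.$$

### 4.1 Features

Let $\rho(z)=zz^*/\|z\|$, with $\rho(0)=0$. This is the standard embedding of a vector modulo phase (see [11]), and differentiation shows that it is $3$-Lipschitz.

Quadratic templates determine each $x_i$ only up to phase. We recover the phases after passing to a subgroup $H\le G$. Let $H_i$ be the stabilizer of $i\in I$, and let $E_i\subseteq W_i$ be the span of the common eigenvectors of $H_i$ in $W_i$. Then $hE_i=E_{hi}$ for $h\in H$.

For one $i$ in each $H$-orbit, choose an orthonormal basis of $E_i$ consisting of common eigenvectors $z$. Let $\mathcal Z_H$ consist of all $H$-translates of these pairs $(i,z)$. Since $|H_i\cdot z|\le q$, we have $|\mathcal Z_H|\le qd|I|$.

**Definition 4.1.** The **feature map** $u_H:V\to\mathbb R^{\Omega_H}$ lists the real and imaginary parts of
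$$\langle\rho(x_i),B\rangle\quad(i\in I,\ B\in\mathcal B_i)\qquad\text{and}\qquad\langle x,z\rangle\quad((i,z)\in\mathcal Z_H).$$

The group $H$ permutes $\Omega_H$, the map $u_H$ is $H$-equivariant, and $|\Omega_H|\le N$. Each coordinate is $3$-Lipschitz and positively homogeneous. The next lemma shows that two rounds of features control the whole vector.

**Lemma 4.1.** *Let $H''\le H'\le H$, $x\in V$, and $\varepsilon>0$. Suppose that*
$$\|u_H(hx)-u_H(x)\|_\infty\le\varepsilon\ \ (h\in H'),\qquad\|u_{H'}(hx)-u_{H'}(x)\|_\infty\le\varepsilon\ \ (h\in H'').$$
*Then $\|hx-x\|\le7N\varepsilon$ for all $h\in H''$.*

*Proof.* Put $\eta=\sqrt N\varepsilon$, and let $E_i$ be the spaces associated to $H'$. We claim that $z=x_i$ is within $3\eta$ of $E_i$. We may assume $\|z\|>3\eta$.

By (1), $\|\rho(hz)-\rho(z)\|\le\eta$ for $h\in H'_i$. The average $A$ of these operators $\rho(hz)$ commutes with $H_i'$ and lies within $\eta$ of $\rho(z)$. By Weyl's inequality, the top eigenvalue of $A$ exceeds $2\eta$ and all others are at most $\eta$. The top eigenline is therefore $H_i'$-invariant, and so lies in $E_i$. If $z'$ is the component of $z$ orthogonal to this line, then $\rho(z)z=\|z\|z$ gives
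$$(\|z\|-\eta)\|z'\|\le\big\|Az-\|z\|z\big\|\le\eta\|z\|.$$
Thus $\|z'\|\le\frac32\eta$, proving the claim.

Now let $h\in H''$. The vector $(hx)_i=hx_{h^{-1}i}$ is also within $3\eta$ of $E_i$. By the second hypothesis, the projection of $hx-x$ to $E_i$ has norm at most $\eta$. Hence $\|(hx-x)_i\|\le7\eta$ for every $i$, and (1) completes the proof. □

### 4.2 Sorting and Labels

Let $u\in\mathbb R^\Omega$ with $|\Omega|\le N$, and let $t>0$. Sort the coordinates of $u$, cut the list at every gap larger than $t$, and number the resulting classes in order. This gives a **coloring** $c(u,t):\Omega\to\{1,\dots,N\}$. The **weight** $w_c(u)$ of a coloring $c$ is the length of the interval $\{t>0:c(u,t)=c\}$. The one-class coloring has infinite weight, and $w_{hc}(hu)=w_c(u)$ for every permutation $h$.

**Lemma 4.2.**

(a) *At most $N$ colorings have positive weight at $u$, and no two of them have the same number of classes.*

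(b) *If $c$ has more than one class, then $|w_c(u)-w_c(u')|\le4\|u-u'\|_\infty$.*

(c) *For each $r>0$ there is a coloring of weight at least $r$ on each of whose classes $u$ varies by at most $N^2r$.*

*Proof.* Classes only merge as $t$ increases, which gives (a).

A positive weight is the smallest gap between classes minus the largest gap within a class, the latter being zero if there is none. Moving coordinates by at most $\varepsilon<w_c(u)/4$ keeps the classes in order and changes each of these quantities by at most $2\varepsilon$. So $w_c(u')\ge w_c(u)-4\|u-u'\|_\infty$ in all cases, and (b) follows by symmetry.

For (c), some coloring occupies length at least $r$ in $(0,Nr]$. Gaps within its classes are at most $Nr$. □

**Definition 4.2.** We define **labels** $\lambda$ recursively, each with a subgroup $H_\lambda\le G$ and a weight $w_\lambda:V\to[0,\infty]$. The empty label has group $G$ and weight $\infty$.

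Given $\lambda$, fix generators of $H_\lambda$ and a feature map $u_\lambda=u_{H_\lambda}$ with numbered coordinates. If a coloring $c$ of these coordinates is its own canonical form under $H_\lambda$, then the concatenation $\lambda c$ is a label, with
$$H_{\lambda c}=\{h\in H_\lambda:hc=c\},\qquad w_{\lambda c}(x)=\min\{w_\lambda(x),\,w_c(u_\lambda(x))\}.$$
A label is **active** at $x$, with **witness** $g\in G$, if $w_\lambda(gx)>0$.

Each $w_\lambda$ is $H_\lambda$-invariant and positively homogeneous. It is either $12$-Lipschitz or identically infinite.

**Lemma 4.3.**

(a) *If $w_\lambda(x)>0$ and $w_\lambda(gx)>0$ with $g\in G$, then $g\in H_\lambda$.*

(b) *If $\lambda$ is active at $x$ with witness $g$, then $\lambda c$ is active at $x$ exactly when $c$ is the canonical form of a coloring of positive weight at $u_\lambda(gx)$. In particular, at most $N^k$ labels of length $k$ are active at $x$.*

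(c) *Let $\mu$ be a label, $x\in V$, and $r>0$. There are $h\in H_\mu$ and a label $\lambda=\mu cc'$ such that $w_\lambda(hx)\ge\min\{w_\mu(x),r\}$ and every element of $H_\lambda$ moves $hx$ by at most $Lr$.*

*Proof.* For (a), induct on the length and write $\lambda=\mu c$. Then $g\in H_\mu$. Both $c$ and $g^{-1}c$ have positive weight at $u_\mu(x)$, so they are equal by Lemma 4.2(a).

By (a), the witnesses for $\lambda$ form the coset $H_\lambda g$. Every witness for $\lambda c$ is among them, so (b) follows by equivariance.

For (c), apply Lemma 4.2(c) to $u_\mu(x)$, and let $h_1\in H_\mu$ carry the resulting coloring to its canonical form $c$. Repeat with $u_{\mu c}(h_1x)$ to obtain $h_2\in H_{\mu c}$ and $c'$. Put $h=h_2h_1$. The weight bound follows from invariance. Since $h_2$ preserves the classes of $c$, the vectors $u_\mu(hx)$ and $u_{\mu c}(hx)$ vary by at most $N^2r$ on the classes of $c$ and $c'$ respectively. Now apply Lemma 4.1 to $H_\lambda\le H_{\mu c}\le H_\mu$ and $hx$, with $\varepsilon=N^2r$. □

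### 4.3 A Sparse Embedding

We use labels of length four. The first two colorings align nearby points, and the last two resolve them at a finer scale.

Let $\pi_\lambda$ be the orthogonal projection onto the fixed space of $H_\lambda$, and define $\pi_G$ likewise. For $\lambda$ of length four with first half $\mu$, put
$$a_\lambda(x)=\big(\pi_\lambda x-\pi_\mu x,\ \|x-\pi_\lambda x\|\big)\in V\oplus\mathbb R.$$
This map is $H_\lambda$-invariant and $1$-Lipschitz, and $\|a_\lambda(x)\|=\|x-\pi_\mu x\|$.

Let $\bar a_\lambda(x)$ be the **truncation** of $a_\lambda(x)$, meaning its nearest point in the ball of radius $Mw_\lambda(x)$ about the origin. Put $\phi_\lambda=(w_\lambda,\bar a_\lambda)$, or $\phi_\lambda=(0,a_\lambda)$ if $w_\lambda\equiv\infty$. Then $\phi_\lambda$ is $25M$-Lipschitz and vanishes wherever $w_\lambda$ does.

**Definition 4.3.** With $\lambda$ ranging over labels of length four, define
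$$\Psi_\lambda(x)=\sum_{H_\lambda g\in H_\lambda\backslash G}\phi_\lambda(gx),\qquad\Psi(x)=\big(\pi_Gx,\ (\Psi_\lambda(x))_\lambda\big).$$

The map $\Psi$ is $G$-invariant and positively homogeneous. By Lemma 4.3, $\Psi_\lambda(x)=\phi_\lambda(gx)$ if $g$ is a witness, and $\Psi_\lambda(x)=0$ if $\lambda$ is not active.

**Proposition 4.1.** *For $x,y\in V$ and $\delta=d_{V/G}(G\cdot x,G\cdot y)$,*
$$\frac{\delta}{8L\sqrt d}\le\|\Psi(x)-\Psi(y)\|\le71MN^2\delta.$$

*Proof.* By invariance we may assume $\|x-y\|=\delta>0$. At most $2N^4$ labels are active at $x$ or $y$. For each, at most two terms in the sum defining $\Psi_\lambda$ are non-zero at one of these points. Thus $\|\Psi_\lambda(x)-\Psi_\lambda(y)\|\le50M\delta$, and the upper bound follows.

For the lower bound, put $r_j=\kappa^j\delta$. Lemma 4.3(c), applied to the empty label, gives $g_j\in G$ and a label $\mu_j$ of length two with $w_{\mu_j}(g_jx)\ge r_j$. The group $G_j=g_j^{-1}H_{\mu_j}g_j$ satisfies
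$$\{g\in G:\|gx-x\|<r_j/12\}\subseteq G_j\subseteq\{g\in G:\|gx-x\|\le Lr_j\}.\tag{2}$$
The first inclusion follows from Lemma 4.3(a) and the Lipschitz bound on weights.

By (2), $G_j\le G_{j+1}$, and $G_j=G$ for large $j$. Let $p_j$ be the projection onto the fixed space of $G_j$. Averaging over $G_j$ gives $\|x-p_jx\|\le Lr_j$. The terms of
$$1=\pi_G+\sum_{j\ge2}(p_j-p_{j+1})+(1-p_2)$$
are mutually orthogonal projections, and at most $d$ of them are non-zero. One of them, $\Pi$, therefore satisfies $\|\Pi(x-y)\|\ge\delta/\sqrt d$. If $\Pi=\pi_G$, we are done.

*Case 1: $\Pi=p_j-p_{j+1}$ with $j\ge2$.* Apply Lemma 4.3(c) to $\mu=\mu_{j+1}$, the point $g_{j+1}x$, and $r=r_{j-1}$. We obtain $\lambda$ and $g\in H_\mu g_{j+1}$ with $w_\lambda(gx)\ge r$. Since $r\ge24\delta$, we also have $w_\lambda(gy)\ge r/2$. Both $a_\lambda(gx)$ and $a_\lambda(gy)$ have norm at most $Lr_{j+1}+\delta\le Mr/2$, so neither is changed by truncation.

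The group $g^{-1}H_\lambda g$ moves $x$ by at most $Lr<r_j/12$, so it lies in $G_j$. Also $g^{-1}\pi_\mu g=p_{j+1}$. Hence the range of the projection $g^{-1}(\pi_\lambda-\pi_\mu)g$ contains that of $\Pi$, and
$$\|\Psi_\lambda(x)-\Psi_\lambda(y)\|\ge\|\Pi(x-y)\|\ge\delta/\sqrt d.$$

*Case 2: $\Pi=1-p_2$.* Apply Lemma 4.3(c) to $\mu=\mu_2$, the point $g_2x$, and $r=\delta/(4L\sqrt d)$. We obtain $\lambda$ and $g\in H_\mu g_2$. Writing $x'=gx$ and $y'=gy$, we have
$$w_\lambda(x')\ge r,\qquad\|x'-\pi_\lambda x'\|\le Lr,\qquad w_\mu(y')\ge r_2-12\delta>0.$$
If $w_\lambda(hy')<r/2$ for all $h\in G$, then the first coordinates of $\Psi_\lambda(x)$ and $\Psi_\lambda(y)$ differ by at least $r/2$, as required.

Otherwise choose $h$ with $w_\lambda(hy')\ge r/2$. Lemma 4.3(a) gives $h\in H_\mu$, so $\pi_\mu hy'=\pi_\mu y'$. By minimality of $\delta$, we have $\|hy'-x'\|\ge\|y'-x'\|$. Pythagoras' theorem now yields
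$$\|(1-\pi_\mu)(hy'-x')\|\ge\|(1-\pi_\mu)(y'-x')\|\ge\delta/\sqrt d.$$
The definition of $a_\lambda$ gives $\|a_\lambda(hy')-a_\lambda(\pi_\lambda x')\|=\|(1-\pi_\mu)(hy'-\pi_\lambda x')\|$. Replacing $\pi_\lambda x'$ by $x'$ on both sides costs at most $2Lr$, so
$$\|a_\lambda(hy')-a_\lambda(x')\|\ge\frac{\delta}{2\sqrt d}.$$
Both vectors have norm at most $Lr_2+\delta\le Mr/2$, so again neither is changed by truncation. □

### 4.4 Reducing the Dimension

The vector $\Psi(x)$ is long but sparse. We first compress it using DeVore's construction [13].

Fix a prime $p$ with $16N^5\le p\le32N^5$. After padding each coloring with zeros, a label of length four is the coefficient list of a polynomial over $\mathbb F_p$ of degree less than $4N$. Let $e_\lambda\in\mathbb R^{p^2}$ be the indicator vector of its graph, divided by $\sqrt p$. Distinct labels give unit vectors with inner product between $0$ and $1/(4N^4)$. The Gram matrix of any $2N^4$ or fewer of them therefore has its eigenvalues in $[\frac12,\frac32]$. Consequently
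$$\Theta(x)=\Big(\pi_Gx,\ \sum_\lambda e_\lambda\otimes\Psi_\lambda(x)\Big)\in\mathbb R^D,\qquad D=d+(d+2)p^2,$$
satisfies
$$\tfrac12\|\Psi(x)-\Psi(y)\|^2\le\|\Theta(x)-\Theta(y)\|^2\le\tfrac32\|\Psi(x)-\Psi(y)\|^2.\tag{3}$$

Let $\Sigma$ be the set of unit vectors of the form $\Theta(x)-\Theta(y)$. By homogeneity, every non-zero difference is a multiple of an element of $\Sigma$. We bound the covering numbers of $\Sigma$ by counting sign patterns, in the manner of [18].

**Lemma 4.4.** *For $0<\varepsilon<1$, the set $\Sigma$ contains an $\varepsilon$-net of size at most $(N^{O(1)}/\varepsilon)^{2d}$.*

*Proof.* Call a function on $\mathbb R^{2d}$ *simple* if it is built from polynomials of degree at most two by $O(1)$ arithmetic operations and square roots, with division by zero giving zero. By quantifier elimination, its sign is determined by the signs of $O(1)$ polynomials of degree $O(1)$. A family of $k$ polynomials of bounded degree on $\mathbb R^{2d}$ has at most $(O(k))^{2d}$ sign patterns [9, Chapter 7]. The same bound therefore holds for $k$ simple functions.

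We partition the pairs $(x,y)$ in six rounds. Suppose that on a given part we have fixed the active labels of length $j<4$ at $x$ and $y$, together with witnesses. For each such label and witness, compare all differences of coordinates of $u_\lambda(gx)$, or of $u_\lambda(gy)$, with one another. These $N^{O(1)}$ sign tests of simple functions determine the colorings of positive weight. By Lemma 4.3(b), they fix the active labels of length $j+1$ and witnesses for them. They also express the finite weights of these colorings as simple functions.

After four such rounds, a fifth decides which term attains each minimum $w_\lambda$ and whether truncation occurs. There are now $N^{O(d)}$ parts. On each, $\Psi(x)-\Psi(y)$ is supported on a fixed set of at most $2N^5$ coordinates, and each coordinate is a simple function.

In the last round, compare these coordinates with the multiples of $\varepsilon/N^3$ in $[-2,2]$. This leaves $(N^{O(1)}/\varepsilon)^{2d}$ parts. By (3), pairs that give elements of $\Sigma$ have $\|\Psi(x)-\Psi(y)\|\le\sqrt2$. Two elements of $\Sigma$ arising from the same part are therefore within $\sqrt{3N^5}\,\varepsilon/N^3\le\varepsilon$ of each other. □

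We can now prove the first part of Theorem 1.1.

**Theorem 4.1.** *Let $\Gamma$ be a $3d\times D$ matrix of independent standard normal entries, and put $\Phi=\Gamma\Theta$. With probability at least $3/4$, the map $\Phi^\downarrow:V/G\to\mathbb R^{3d}$ is bi-Lipschitz with distortion $(dq)^{O(1)}$.*

*Proof.* By Markov's inequality, the operator norm of $\Gamma$ is at most $4D$ with probability at least $7/8$. For a unit vector $v$ and $0<\tau<1$, we have $\Pr(\|\Gamma v\|\le\tau)\le\tau^{3d}$.

Take the net of Lemma 4.4 with $\varepsilon=\tau/(8D)$. The probability that $\|\Gamma v\|\le\tau$ for some $v$ in the net is at most
$$(N^{O(1)}/\tau)^{2d}\,\tau^{3d}=(N^{O(1)}\tau)^d.$$
This is at most $1/8$ for a suitable $\tau=N^{-O(1)}$. Outside these two exceptional events, $\tau/2\le\|\Gamma v\|\le4D$ on all of $\Sigma$. Combine this with (3) and Proposition 4.1. □

## 5 Discussion

### 5.1 Complexity

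We store generators of $G$, the translated seeds, the templates of Corollary 3.1, the roots of unity of order at most $q$, and $\Gamma$. Group elements are kept as matrices. Their action on $I$ is found by comparing translated seeds.

An element fixing every pair $(i,B)$ acts as a scalar on each $W_i$. Thus $G$ has an abelian normal subgroup of order at most $q^{|I|}$ whose quotient embeds in $S_N$. In particular $\log|G|\le N^{O(1)}$, so $N^{O(1)}$ generators suffice.

**Algorithm 5.1.** Given $x$, start with the empty label and the identity as witness. Repeat the following four times. For each current pair $(\lambda,g)$, sort $u_\lambda(gx)$. For each coloring $c$ of positive weight, find $h\in H_\lambda$ carrying $c$ to its canonical form, and pass the pair $(\lambda(hc),hg)$ to the next round. Finally, compute the vectors $\phi_\lambda(gx)$ and output $\Gamma\Theta(x)$.

*Proof of Theorem 1.1(2).* By Lemma 4.3(b), the algorithm finds exactly the active labels, and it handles $O(N^4)$ pairs. We check that each pair needs only polynomial time beyond canonization, given generators of $H=H_\lambda$.

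Schreier's lemma gives generators of each $H_i$. To find their common eigenspaces, process the generators in turn, intersecting each current subspace with the eigenspaces of the next generator. The possible eigenvalues are stored, and at most $d$ non-zero subspaces remain at any stage. Gaussian elimination and Gram–Schmidt therefore give the required bases, and orbit enumeration gives $\mathcal Z_H$. The projection $\pi_\lambda$ is also found by linear algebra.

To pass from permutations back to matrices, consider the chain of subgroups of $H$ that fix the points of $\Omega_H$ one at a time, and then fix a non-zero vector in each $W_i$ one at a time. This chain ends in the trivial group, has length at most $2N$, and has indices at most $N$. The sifting algorithm [17] computes coset representatives for such a chain in polynomial time. These give generators for the kernel of the action on $\Omega_H$, and they lift any permutation in the image to a matrix.

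Generators of $H_{\lambda c}$ are obtained by running the oracle on the canonical coloring $c$, lifting the generators it returns, and adding those of the kernel. All these steps are deterministic functions of the label, so they supply the choices in Definition 4.2 independently of $x$.

The time bounds without the oracle follow from Theorem 2.2. When $G$ is solvable, so is every permutation group that occurs. □

To find the seeds, we must locate normal subgroups without listing the group. We use the "blind descent" of Beals and Babai [4, 10] and the following standard algorithms.

* Given generators and a bound on the logarithm of the group order, nearly uniform random elements, normal closures, and derived subgroups can be computed in Monte Carlo polynomial time, using only group operations and equality tests [25, Chapter 2].
* A composition series of a permutation group can be computed in polynomial time [25, Chapter 6]. So can the natural action of a simple permutation group that is isomorphic to an alternating group [19].

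We also need a bound on simple sections. A non-abelian simple section $T$ of $G$ is a section of $S_N$. In a minimal subgroup of $S_N$ mapping onto $T$, a proper point stabilizer has proper image, so $T$ acts faithfully on at most $N$ points. The dimension estimates in the proof of Lemma 3.3 then show that either $T=A_m$ with $m\le N$, or $|T|\le\Lambda$, where $\Lambda=\exp(O(\log^2N))$. We take $\Lambda\ge N^3$.

**Lemma 5.1.** *Let $H\neq1$ be a section of $G$, given by generators in a projective unitary group of degree at most $d$. In randomized time quasipolynomial in $N$, we can find with high probability either a non-trivial abelian normal subgroup, or a non-abelian simple subnormal subgroup together with a faithful action on at most $\Lambda$ points.*

*Proof.* For the first outcome it suffices to find a non-trivial abelian subnormal subgroup. Its normal closure is nilpotent, and we take the last non-trivial term of the derived series.

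We maintain a subnormal subgroup $J\ne1$, initially $H$. If we ever meet a non-identity central element of $J$, we stop. Let $F$ be a maximal normal subgroup of $J$, unknown to the algorithm. Call $a\ne1$ *good* if its image in $J/F$ has at most $\Lambda$ conjugates.

With probability $\Omega(1/N)$, a random $g\in J$ has a good power $g^k$ with $k\le N$. This is clear unless $J/F=A_m$ with $m$ large. In that case choose $k\in[m-8,m-3]$ prime to $6$. A proportion $\Omega(1/m)$ of $A_m$ consists of products of a $k$-cycle and a disjoint $3$-cycle, and their $k$th powers are $3$-cycles.

Sample $N^{O(1)}$ elements. For each non-identity power with exponent at most $N$, list its conjugates, stopping at $\Lambda+1$.

Suppose some class has at most $\Lambda$ elements. Sifting for the action of $J$ on this class either proves the action faithful or finds a non-identity element of its kernel, which is a proper normal subgroup. If the action is faithful, a composition series of $J$ finishes the task.

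Suppose instead that all the classes are larger. Then two listed conjugates of a good element agree modulo $F$. The quotients of distinct listed conjugates thus form a list of non-identity elements, one of which lies in a proper normal subgroup.

We shorten this list while keeping that property. Given two entries $a,b$, compute generators of the normal closure of $a$ in $J$. If one of them, $a'$, does not commute with $b$, replace both entries by $[a',b]$, which lies in both normal closures. Otherwise keep only $a$, whose normal closure lies in the proper subgroup centralizing $b$.

In either case we obtain a non-identity element with proper normal closure, and we replace $J$ by that closure. There are at most $\log_2|G|$ rounds, and repetition makes the total probability of error small. □

*Proof of Theorem 1.1(3).* For each irreducible summand of $\mathbb C^d$, follow the proof of Theorem 3.3. Each recursive step factors the dimension or reduces it by a factor of at least two. There are therefore $O(\log d)$ calls, each involving a section of $G$.

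Lemma 5.1 supplies $Q$. In its second outcome, $Q$ is the product of the conjugates of the simple subgroup. These can be listed because any two are equal or commute. Components and tensor decompositions are found by linear algebra and diagonalization. Stabilizers of components and of simple factors are found by Schreier's lemma.

It remains to carry out Lemma 3.3. If $T$ is not alternating, then $|H|\le|T|^2\le\Lambda^2$. Every subgroup has at most $\log_2|H|$ generators, so we can search all pairs $R\trianglelefteq K\le H$ and their components in quasipolynomial time. If $T=A_m$ with $m\ge m_0$, compute its natural action. A Young subgroup of index at most $n^{16}$ has $O(\log n)$ blocks, so we can try all lists of block sizes. For each, we look for a common eigenvector in $X$ or in $\operatorname{Hom}(X,\Delta)$. Smaller alternating groups require no search.

Finally, Corollary 3.1 uses only linear algebra and orbit enumeration, and $\Gamma$ is sampled as in Theorem 4.1. □

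**Remark 5.1.** For $S_n$ acting on adjacency matrices, $q\le d=n^2$, and comparing two values of $\Phi$ decides graph isomorphism. Polynomial evaluation time for all groups would therefore give a polynomial-time isomorphism test in our model, with stored constants. Conversely, polynomial-time string canonization would make Algorithm 5.1 polynomial in $dq$ for every $G$.

### 5.2 Distortion

The existence theorem in [16] does not involve $q$, so we should explain why our bounds do. Groups with large phase order can encode lattice problems.

**Proposition 5.1.** *For $k,n\ge1$ and $q\ge2$, there is an abelian group $G\le\mathrm O(d)$ of phase order $q$, with $d=O(kn\log q)$, having the following property. From any $A\in\{0,\dots,q-1\}^{k\times n}$ and $v\in\mathbb Z^k$ one can write down $x,y\in\mathbb R^d$ such that*
$$\frac{4\ell}q\le d_{V/G}(G\cdot x,G\cdot y)\le\frac{2\pi\ell}q,$$
*where $\ell$ is the distance from $v$ to the lattice $A\mathbb Z^n+q\mathbb Z^k$.*

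*Proof.* Let $\zeta=e^{2\pi\sqrt{-1}/q}$. The group consists of tuples of residues $s_j,t_{ijb}$ modulo $q$, for $i\le k$, $j\le n$, and $0\le b<\log_2q$. It acts diagonally on a complex space by the characters $\zeta^f$, where $f$ ranges over
$$t_{ijb},\qquad t_{ijb}-2^bs_j,\qquad\sum_{j,b}t_{ijb}.$$
On the first two coordinates indexed by $(i,j,b)$, give both $x$ and $y$ the values $(qk,0)$ if bit $b$ of $A_{ij}$ is zero, and $(0,qk)$ otherwise. On the last $k$ coordinates, put $x_i=1$ and $y_i=\zeta^{v_i}$.

Moving an entry $qk$ costs at least $4k$, while $\|x-y\|\le2\sqrt k$. An optimal group element therefore fixes these entries. This leaves $s$ free and forces $\sum_{j,b}t_{ijb}=(As)_i$. The result follows from $4|t|/q\le|\zeta^t-1|\le2\pi|t|/q$ for $|t|\le q/2$. □

The group does not depend on $A$ or $v$, so the reduction applies even with unlimited preprocessing. Suppose the bounds in Theorem 1.1(1) and (2) held with $d$ in place of $dq$. Taking $q=2^n$, we could then approximate the distance to all these lattices within a polynomial factor in quasipolynomial time. This would solve, in our model, instances of learning with errors [24] that are believed to be hard. This is evidence that some dependence on $q$ is needed, but it is not an unconditional lower bound.

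## 6 Conclusion

The point cloud embedding of [8] relies on templates with few translates. In Section 3 we showed that every finite orthogonal group has such templates if we allow them to be quadratic. In Sections 4 and 5 we combined them with four rounds of sorting and canonization. The result is an embedding into $\mathbb R^{3d}$ with distortion polynomial in $dq$ and evaluation time quasipolynomial in $dq$.

The exponents in our bounds are large, and we have not analyzed the precision needed in finite arithmetic. We therefore make no claim that the map is practical in its present form. It would be useful to find the best exponent in Theorem 3.3 and the least distortion attainable in quasipolynomial time. It would also be interesting to prove Theorem 3.3 without the classification of finite simple groups.
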